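# A Second-Moment Proof of Consistency for Shape Restricted Regression with Multivariate Bernstein Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Ghosh (2011) estimate a shape restricted regression function on $[0,1]^d$ by least squares over Bernstein polynomials of order $N$ whose coefficients obey linear inequalities and have $\ell_1$ norm at most $L_N$. Their proof of consistency uses truncation, covering numbers and Vapnik–Chervonenkis theory. This note obtains their theorem from one variance computation and Kolmogorov's maximal inequality. We assume $n$ i.i.d. observations with a square-integrable response, a deterministic order $N\to\infty$, and a nested sieve that approximates the regression function in $L_2$. The integrated squared error then tends to zero (i) in mean if $L_N^4/n\to0$, and (ii) almost surely if $L_N^4=O(n^{1-\delta})$ for some $\delta>0$. No condition on the restriction matrix is needed. A supplementary fourth-moment argument shows that $L_N^4=O(n/\log n)$ suffices in (ii), so the additional growth condition for strong consistency in the original theorem is redundant.

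**Key Words:** Bernstein Polynomial, Maximal Inequality, Method of Sieves, Shape Restricted Regression, Strong Consistency.

## 1 Introduction

A regression function is often known to be nonnegative, monotone or convex even when no parametric form is available. Bernstein polynomials suit such problems because linear inequalities on the coefficients enforce these shapes in each coordinate (see, e.g., Chang et al. 2007). Wang and Ghosh (2011) built a multivariate sieve estimator on this fact. Their main result, Theorem 3.1, gives weak and strong consistency for an arbitrary design distribution and a response with a finite second moment.

Their proof follows the scheme of Lugosi and Zeger (1995), as presented in Györfi et al. (2002, Chapter 10). The response and the fitted functions are truncated. An exponential inequality then bounds the uniform deviation of the empirical risk in terms of a covering number, which is bounded through a packing number and a Vapnik–Chervonenkis (VC) dimension.

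A shorter route to risk bounds is known from work on $\ell_1$-constrained least squares. The risk is a quadratic function of the coefficients, so it is enough to control the empirical second moments. This idea appears in Juditsky and Nemirovski (2000) and Greenshtein and Ritov (2004). The simplest version we know is that of Chatterjee (2013), who treats a linear model with bounded covariates and Gaussian errors by Hoeffding's inequality and a maximum over the entries of the Gram matrix. Measuring the Gram matrix in Hilbert–Schmidt norm instead, which removes the dimension, is standard in kernel regression (e.g., Smale and Zhou 2007). Our proof of weak consistency combines these two known ideas.

Strong consistency is the harder part. The basis changes with $n$, so the empirical moments form a triangular array, and the response has only two moments. The usual remedy is again truncation followed by an exponential inequality. We use the nesting of the sieve instead. All estimators with $2^j\le n<2^{j+1}$ can be expanded in one basis, and their errors are then controlled by a single random walk in a Euclidean space. Kolmogorov's inequality finishes the proof, just as in the classical strong law for variables with finite variance (Durrett 2019). We are not aware of an earlier use of this step for the present estimator. The resulting proof needs no truncation, symmetrization, exponential inequality or bound on the size of a function class.

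Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their scope. The whole consistency argument is in Appendices A.1 and A.2. Appendix A.3 checks that the original hypotheses imply ours, and the rest of the Appendix proves two supplements.

## 2 Shape Restricted Estimation Using Bernstein Polynomials

Let $(\mathbf X,Y),(\mathbf X_1,Y_1),(\mathbf X_2,Y_2),\dots$ be i.i.d. with values in $[0,1]^d\times\mathbb R$, and assume throughout that $\mathbf E Y^2<\infty$. Write $\mu$ for the law of $\mathbf X$, $\|\cdot\|$ for the norm of $L_2(\mu)$, and $m(\mathbf x)=\mathbf E(Y\mid\mathbf X=\mathbf x)$. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. A matrix is treated as the vector of its entries, so that $|\mathbf u\mathbf u^\top|=|\mathbf u|^2$ and $\langle\mathbf u\mathbf u^\top,\mathbf v\mathbf v^\top\rangle=(\mathbf u^\top\mathbf v)^2$.

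Let $\mathbf b_N(\mathbf x)$ be the vector with entries

$$
b_{\mathbf k}(\mathbf x,N)=\prod_{s=1}^d\binom N{k_s}x_s^{k_s}(1-x_s)^{N-k_s},\qquad \mathbf k\in\{0,\dots,N\}^d .
$$

These entries are nonnegative and sum to one, so

$$
|\mathbf b_N(\mathbf x)|\le1 . \tag{2.1}
$$

Given restriction matrices $\mathbf A_N$ and bounds $L_N>0$, the sieve is

$$
\mathcal F_N=\Big\{\boldsymbol\beta^\top\mathbf b_N:\ \mathbf A_N\boldsymbol\beta\ge\mathbf 0,\ \sum_{\mathbf k}|\beta_{\mathbf k}|\le L_N\Big\}. \tag{2.2}
$$

For a deterministic order $N=N(n)$, the estimator is any measurable choice of

$$
\hat m_n\in\arg\min_{f\in\mathcal F_{N(n)}}\ \frac1n\sum_{i=1}^n\{f(\mathbf X_i)-Y_i\}^2 . \tag{2.3}
$$

A minimizer exists because the coefficient set is compact and contains $\mathbf 0$. The estimator is *weakly consistent* if $\mathbf E\|\hat m_n-m\|^2\to0$, and *strongly consistent* if $\|\hat m_n-m\|^2\to0$ almost surely.

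## 3 Asymptotic Properties

The theorem of Wang and Ghosh (2011) has the following two properties among its hypotheses.

**Property 3.1.** *$\mathcal F_1\subset\mathcal F_2\subset\cdots$.*

**Property 3.2.** *$m$ lies in the $L_2(\mu)$ closure of $\bigcup_N\mathcal F_N$.*

They state the second as density of $\bigcup_N\mathcal F_N$ in a shape class containing $m$. Density in either the uniform norm or $L_2(\mu)$ implies the form above. Together the two properties give

$$
a_N:=\inf_{g\in\mathcal F_N}\|g-m\|^2\longrightarrow0\qquad(N\to\infty).
$$

For each $N$, define a random walk indexed by $n$:

$$
\mathbf V_N(\mathbf x,y)=\big(\mathbf b_N(\mathbf x)\mathbf b_N(\mathbf x)^\top,\ y\,\mathbf b_N(\mathbf x)\big),\qquad
\mathbf S_{N,n}=\sum_{i=1}^n\big\{\mathbf V_N(\mathbf X_i,Y_i)-\mathbf E\mathbf V_N(\mathbf X,Y)\big\}. \tag{3.1}
$$

The summands are independent and centered, and $|\mathbf V_N(\mathbf x,y)|^2\le1+y^2$ by (2.1). Hence, for every $N$,

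$$
\mathbf E|\mathbf S_{N,n}|^2\le n\tau^2,\qquad\text{where }\tau^2=1+\mathbf EY^2. \tag{3.2}
$$

The next lemma bounds the error of the estimator by the length of this walk. The walk may be taken at any order above the one used for fitting.

**Lemma 3.1.** *Under Property 3.1, for every sample and every $M\ge N(n)$,*

$$
\|\hat m_n-m\|^2\le a_{N(n)}+\frac{2(L_M^2+2)}{n}\,|\mathbf S_{M,n}| . \tag{3.3}
$$

**Theorem 3.1.** *Suppose that $\mathbf EY^2<\infty$, that Properties 3.1 and 3.2 hold, and that $N=N(n)\to\infty$. The matrices $\mathbf A_N$ are otherwise arbitrary.*

*(a) For every $n$,*

$$
\mathbf E\|\hat m_n-m\|^2\le a_N+\frac{2\tau(L_N^2+2)}{\sqrt n}. \tag{3.4}
$$

*In particular, $\hat m_n$ is weakly consistent if $L_N^4/n\to0$.*

*(b) If $L_N^4=O(n^{1-\delta})$ for some $\delta>0$, then $\hat m_n$ is strongly consistent.*

Part (a) is the expectation of (3.3) with $M=N(n)$. Part (b) uses (3.3) with $M$ held fixed on each dyadic block of sample sizes. The original theorem is a special case.

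**Corollary 3.1** (Wang and Ghosh 2011, Theorem 3.1). *Suppose that $\mathbf EY^2<\infty$, that Properties 3.1 and 3.2 hold, and that $\mathbf A_N$ has full row rank $R_N$.*

*(a) The estimator is weakly consistent if, as $n\to\infty$,*

$$
R_N\to\infty,\qquad L_N\to\infty,\qquad \frac{R_NL_N^4\log L_N}{n}\to0 . \tag{3.5}
$$

*(b) It is strongly consistent if, in addition, for some $\delta>0$,*

$$
\frac{L_N^4}{n^{1-\delta}}\to0\qquad\text{or}\qquad\frac{L_N^4}{N^{1-\delta}}\to0 . \tag{3.6}
$$

The second form of (3.6) is the one printed in their theorem, and the first is the one used in their proof. We cover both.

Removing $R_N$ from the hypotheses has two benefits. First, their restriction matrix for monotonicity in two coordinates has $2N(N+1)$ rows and $(N+1)^2$ columns. It cannot have full row rank when $N\ge2$, but Theorem 3.1 allows it.

Second, we avoid their bound (A.11), which puts the VC dimension of the subgraphs at no more than $R_N+1$ and does not hold in general. Under full row rank, the coefficient set in (2.2) has an interior point. Small perturbations of that point produce every sign pattern on a product grid of $(N+1)^d$ points, so the VC dimension is at least $(N+1)^d$. This exceeds $R_N+1=N$ already for univariate convexity.

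Replacing one second moment by a fourth moment makes (3.6) unnecessary.

**Proposition 3.1.** *In Theorem 3.1(b), it is enough that $L_N^4=O(n/\log n)$. In particular, Corollary 3.1(b) holds without (3.6).*

We close with choices of $L_N$ and $N$ that meet all the hypotheses. Since the $\ell_1$ bound is part of the sieve, nesting requires $L_N$ to grow at least like $(N+1)^d$ unless the sieve is trivial (see (A.3)). Slightly faster growth is sufficient.

**Proposition 3.2.** *Let $m$ be continuous and satisfy any combination of nonnegativity, monotonicity in given coordinates, and convexity or concavity in given coordinates separately. Let $\mathbf A_N$ impose the corresponding signs on the coefficients and on their first and second differences in those coordinates. If $L_N/(N+1)^d$ is nondecreasing and tends to infinity, then Properties 3.1 and 3.2 hold for every $\mu$.*

For these shapes, $L_N=(N+1)^d\log(N+1)$ and $N=\lceil n^\kappa\rceil$ with $0<\kappa<1/(4d)$ give both weak and strong consistency.

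## 4 Discussion

The proof of Theorem 3.1 uses the Bernstein basis only through (2.1). It therefore applies to unequal orders in different coordinates, and to nested sieves built in the same way from any nonnegative partition of unity, such as B-splines.

The argument also covers a misspecified shape. Drop Property 3.2, and let $m^*$ be the projection of $m$ onto the closure of $\bigcup_N\mathcal F_N$, which is a closed convex subset of $L_2(\mu)$. Then $a_N\to\|m^*-m\|^2$, and the projection inequality gives

$$
\|\hat m_n-m^*\|^2\le\|\hat m_n-m\|^2-\|m^*-m\|^2 .
$$

Subtracting $\|m^*-m\|^2$ from (3.3) shows that both convergence statements of Theorem 3.1 hold with $m^*$ in place of $m$.

We do not claim that the rate in (3.4) is optimal. Like the original theorem, our results concern a deterministic order and an enforced $\ell_1$ bound. They do not cover the practical variant in which $N$ is chosen by cross-validation and the bound is ignored.

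## Appendix

## A Proofs

### A.1 Proof of Lemma 3.1

*Proof.* For $f=\boldsymbol\beta^\top\mathbf b_M\in\mathcal F_M$, put $\boldsymbol\theta_f=(\boldsymbol\beta\boldsymbol\beta^\top,-2\boldsymbol\beta)$. Since $|\boldsymbol\beta|\le\sum_{\mathbf k}|\beta_{\mathbf k}|\le L_M$,

$$
|\boldsymbol\theta_f|\le(L_M^4+4L_M^2)^{1/2}\le L_M^2+2 .
$$

We have $\langle\boldsymbol\theta_f,\mathbf V_M(\mathbf x,y)\rangle=f(\mathbf x)^2-2yf(\mathbf x)$, and the mean of this at $(\mathbf X,Y)$ is $\|f-m\|^2-\|m\|^2$. Hence, for all $f\in\mathcal F_M$ simultaneously,

$$
\frac1n\sum_{i=1}^n\{f(\mathbf X_i)-Y_i\}^2=\|f-m\|^2+\frac1n\langle\boldsymbol\theta_f,\mathbf S_{M,n}\rangle+C_n ,
$$

where $C_n=n^{-1}\sum_iY_i^2-\|m\|^2$ does not depend on $f$.

Let $g\in\mathcal F_{N(n)}$. Both $g$ and $\hat m_n$ belong to $\mathcal F_M$ by Property 3.1, and the left side above is no larger at $\hat m_n$ than at $g$. Therefore

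$$
\|\hat m_n-m\|^2\le\|g-m\|^2+\frac1n\langle\boldsymbol\theta_g-\boldsymbol\theta_{\hat m_n},\mathbf S_{M,n}\rangle . \tag{A.1}
$$

Apply the Cauchy–Schwarz inequality and take the infimum over $g$. $\square$

### A.2 Proof of Theorem 3.1

We use Kolmogorov's inequality in the following form. If $\mathbf S_n$ are partial sums of independent centered random vectors in a Euclidean space, with finite $p$th moments for some $p\ge1$, then

$$
\mathbf P\Big\{\max_{n\le r}|\mathbf S_n|>t\Big\}\le t^{-p}\,\mathbf E|\mathbf S_r|^p\qquad(t>0). \tag{A.2}
$$

This is Doob's inequality for the nonnegative submartingale $|\mathbf S_n|^p$ (Durrett 2019, Section 4.4). The theorem needs only $p=2$.

*Proof.* (a) Take $M=N(n)$ in (3.3), and note that $\mathbf E|\mathbf S_{M,n}|\le\tau\sqrt n$ by (3.2).

(b) We may assume $\delta<1$. Let $M_j$ be the largest value of $N(n)$ on the block $2^j\le n<2^{j+1}$. This value is attained in the block, so the hypothesis gives $(L_{M_j}^2+2)^2=O(2^{j(1-\delta)})$. By Lemma 3.1, every $n$ in the block satisfies

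$$
\|\hat m_n-m\|^2\le a_{N(n)}+2U_j,\qquad U_j=\frac{L_{M_j}^2+2}{2^j}\max_{i\le2^{j+1}}|\mathbf S_{M_j,i}| .
$$

For each $\varepsilon>0$, (A.2) and (3.2) give

$$
\mathbf P\{U_j>\varepsilon\}\le\frac{(L_{M_j}^2+2)^2\,2^{j+1}\tau^2}{\varepsilon^2\,4^j}=O(2^{-\delta j}).
$$

These probabilities are summable, so $U_j\to0$ almost surely by the Borel–Cantelli lemma. Since $a_{N(n)}\to0$, the result follows. $\square$

### A.3 Proof of Corollary 3.1

*Proof.* Since $R_N\le(N+1)^d$, condition (3.5) forces $N\to\infty$. It also gives $L_N^4/n\to0$. Thus part (a), and part (b) under the first form of (3.6), are cases of Theorem 3.1.

The second form of (3.6) can hold only for a trivial sieve. Suppose that some member $f$ of the sieve is nonzero. Each $b_{\mathbf k}(\cdot,N)$ has Lebesgue integral $(N+1)^{-d}$, and $f\in\mathcal F_N$ for all large $N$. For such $N$,

$$
L_N\ge(N+1)^d\int_{[0,1]^d}|f(\mathbf x)|\,d\mathbf x , \tag{A.3}
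$$

so $L_N^4/N^{1-\delta}\to\infty$. Under the second form, therefore, every $\mathcal F_N$ equals $\{0\}$. Property 3.2 then gives $\|\hat m_n-m\|=0$. $\square$

### A.4 Proof of Proposition 3.1

*Proof.* Let $\mathbf S'_{M,n}$ and $\mathbf S''_{M,n}$ be the matrix and vector components of $\mathbf S_{M,n}$. Applying Cauchy–Schwarz to each component in (A.1) gives

$$
\|\hat m_n-m\|^2\le a_{N(n)}+\frac{2L_M^2|\mathbf S'_{M,n}|+4L_M|\mathbf S''_{M,n}|}{n}.
$$

For the matrix component we use Cantelli's fourth-moment computation. Its summands $\boldsymbol\xi_i$ are independent and centered, with $|\boldsymbol\xi_i|\le2$. In the expansion

$$
\mathbf E|\mathbf S'_{M,r}|^4=\sum_{i_1,\dots,i_4\le r}\mathbf E\big[\langle\boldsymbol\xi_{i_1},\boldsymbol\xi_{i_2}\rangle\langle\boldsymbol\xi_{i_3},\boldsymbol\xi_{i_4}\rangle\big],
$$

a term vanishes whenever some index occurs exactly once. At most $3r^2$ terms remain, so the sum is at most $48r^2$.

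Take $M_j$ as in Appendix A.2, and put $\ell_j=L_{M_j}$. The hypothesis now gives $\ell_j^4=O(2^j/j)$. By (A.2) with $p=4$ and $p=2$ respectively,

$$
\begin{aligned}
\mathbf P\Big\{\ell_j^2\,2^{-j}\max_{i\le2^{j+1}}|\mathbf S'_{M_j,i}|>\varepsilon\Big\}&\le\frac{192\,\ell_j^8}{\varepsilon^4\,4^j}=O(j^{-2}),\\
\mathbf P\Big\{\ell_j\,2^{-j}\max_{i\le2^{j+1}}|\mathbf S''_{M_j,i}|>\varepsilon\Big\}&\le\frac{2\tau^2\ell_j^2}{\varepsilon^2\,2^j}=O(2^{-j/2}).
\end{aligned}
$$

Both bounds are summable, and strong consistency follows as before.

Finally, (3.5) implies $L_N^4\log n/n\to0$. When $L_N\ge n^{1/8}$, this ratio is at most $8L_N^4\log L_N/n$. Otherwise it is at most $\log n/\sqrt n$. $\square$

### A.5 Proof of Proposition 3.2

*Proof.* We use degree elevation and Bernstein approximation, as Wang and Ghosh (2011) do for $d=1$, and also keep track of the $\ell_1$ bound. Raising the order from $N$ to $N+1$ in one coordinate, with the other indices fixed, replaces the coefficients $\beta_k$ by $\tilde\beta_k=\{k\beta_{k-1}+(N+1-k)\beta_k\}/(N+1)$. Forward differences of order $r=0,1,2$ in that coordinate satisfy

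$$
\Delta^r\tilde\beta_k=\frac{k\,\Delta^r\beta_{k-1}+(N+1-r-k)\,\Delta^r\beta_k}{N+1},\qquad0\le k\le N+1-r,
$$

where terms with zero weight are omitted. The weights are nonnegative, and the operation commutes with differences in the other coordinates. All the sign restrictions are therefore preserved.

Each $\beta_k$ receives total weight $(N+2)/(N+1)$. After all $d$ coordinates have been raised, the $\ell_1$ norm is at most $\{(N+2)/(N+1)\}^dL_N\le L_{N+1}$. This proves Property 3.1.

The coefficients $\beta_{\mathbf k}=m(\mathbf k/N)$ inherit the sign restrictions from $m$. Their $\ell_1$ norm is at most $(N+1)^d\sup|m|$, which is below $L_N$ for large $N$. By Bernstein's theorem, $\sum_{\mathbf k}m(\mathbf k/N)\,b_{\mathbf k}(\cdot,N)\to m$ uniformly on $[0,1]^d$ for continuous $m$ (Lorentz 1986). This proves Property 3.2. $\square$
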